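\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Sharp error analysis for piecewise constant policies\\ in quantile hedging with arbitrarily many constraints}
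\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a complete linear diffusion market, hedging under a family of quantile constraints amounts to controlling a martingale that must stay in a convex set $K$. We estimate the error made when the control is bounded by $M$ and held constant on a grid of mesh $h$, with one stopping time allowed in each period. For $K=[0,1]$ and a European claim, B\'en\'ezet, Nefzaoui-Blanchard and Pulido obtained every exponent below $1/8$, and asked about more general state constraints.

We treat every closed convex set $K\subset[0,1]^I$, with $I$ finite or countable. The diffusion has Lipschitz coefficients and may degenerate. The payoff is convex in the terminal value of the martingale and Lipschitz in the path of the diffusion. If it is Lipschitz for an $L^2$ norm in time, which includes European and Asian claims, the error is at most $C(M^{-1}+\sqrt{h\log(1/h)})$, where $C$ depends neither on $K$ nor on the number of constraints. An example with countably many constraints attains this bound, logarithm included. If the payoff is only Lipschitz for the uniform norm, the choice $M=h^{-1/2}$ gives every exponent below $1/2$.

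The upper bounds come from a partition of unity on Wiener space whose elements are nonnegative, are replicated exactly by such policies, and localise the path of the diffusion.
\end{abstract}

\tableofcontents

\section{Introduction}

A seller who finds super-replication too expensive may choose to cover a claim only with a given probability. This is the quantile hedging problem of \cite{FL}. A single probability does not limit the loss when the hedge fails, so one is led to impose several. Given claims $g_0\le g_1\le\dots\le g_n$, the terminal wealth must dominate $g_0$ almost surely and $g_i$ with probability at least $p^i$. This is multiple quantile hedging \cite{BCY}, which contains the P\&L matching problem of \cite{BV}.

In a complete linear market with underlying diffusion $X$ and pricing kernel $Z$, the price is
\begin{equation}\label{eq:intro}
v=\inf\Big\{\E\big[Z_T\,g(X,P_T)\big]\;:\;P=p+\int_0^\cdot\alpha_t\,dW_t\ \text{ stays in }K\Big\},
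\end{equation}
where $K=\{1\ge p^1\ge\dots\ge p^n\ge0\}$ and $g(\cdot,p)=g_0+\sum_ip^i(g_i-g_{i-1})$. See \cite{BET} for one constraint and \cite[Section 2]{BCY} for several. When a whole distribution is prescribed, $K$ is infinite-dimensional and $P$ is a measure-valued martingale, as in \cite{CKLS}.

Piecewise Constant Policy Timestepping (PCPT) approximates a control problem by freezing the control between the dates of a grid of mesh $h$. For bounded controls and no state constraint, the exponents $1/6$ and $1/4$ were proved in \cite{Krylov} and \cite{JPR}. A bound of order $1/4$ for the time discretisation of path-dependent McKean--Vlasov problems is given in \cite{BCLR}. For quantile hedging, convergence was established in \cite{BCR}. A rate was obtained by B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite{BNP}, whose work is our starting point. They bound the control by $M$ and switch it off at a stopping time within each period, so that $P$ does not leave $[0,1]$. For Lipschitz European claims, their value $v^{M,h}$ converges with every exponent below $1/8$ when $M=h^{-1/8}$.

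The first question raised in \cite{BNP} is how to handle more general state constraints. Their proof moves $P$ away from the boundary of $K$ and mollifies a value function in $p$. Both operations depend on the dimension, and they are not available for a set such as the distribution functions on an interval, which has empty interior. It is therefore not clear that any rate survives as the number of constraints grows.

\medskip\noindent
We answer this question for convex constraints on $P$. Let $K$ be any closed convex subset of $[0,1]^I$, with $I$ finite or countable. We keep the assumptions of \cite{BNP} on the market. We suppose that $g$ is convex and lower semicontinuous in $p$ and, uniformly in $p$, Lipschitz in the path of $X$ for an $L^2$ norm in time. Then (Theorem~\ref{thm:main})
\begin{equation}\label{eq:intro-rate}
0\le v^{M,h}-v\le C\Big(\frac1M+\sqrt{h\log(1/h)}\Big),
\end{equation}
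and $C$ does not depend on $I$, $K$ or $p$. The reverse inequality holds, with another constant, in one fixed problem with countably many constraints (Theorem~\ref{thm:lower}). For payoffs that are Lipschitz only for the uniform norm, such as lookback options, we obtain $C_\kappa h^{-\kappa}(M^{-1}+\sqrt h)$ for every $\kappa>0$. To our knowledge, no PCPT rate was known for \eqref{eq:intro} with several constraints or with a path-dependent claim.

We do not approximate each control separately. Instead we prove that there are nonnegative random variables $U^m$, with sum one, each of which is the terminal value of a PCPT martingale and is concentrated on paths of $X$ close to a given path (Theorem~\ref{thm:partition}). Any admissible $P$ can then be replaced by the martingale with terminal value
\[
\sum_m U^m\,\frac{\E[U^mP_T]}{\E[U^m]}.
\]
This is a PCPT martingale with the same initial value, and it respects every closed convex constraint that $P$ respects. Since the $U^m$ depend only on the market, the constraint plays no part in the estimate.

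The partition is obtained in three steps. A minimax argument reduces its existence to a bound for an unconstrained problem, in which the law of $W$ is tilted linearly in each period. We then show that revealing one Brownian increment acts on the law of $X$ as such a tilt, followed by a small displacement. Finally, a sup-convolution shows that the displacements of different periods add up in quadrature.

Some of these tools have earlier sources. Linear tilts underlie the localisation schemes of Chen and Eldan \cite{CE}. Sup-convolution of a semiconcave function is the regularisation of Lasry and Lions \cite{LL}. Our use of dyadic time scales was suggested by \cite{KMT}, and adapted weights of the kind used in Lemma~\ref{lem:weight} appear in Thalmaier's gradient formulas \cite{Thalmaier}. The lower bound rests on the discrete hedging of a digital option in $L^1$; the $L^2$ error was studied in \cite{GT}.

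Our results concern linear markets, a fixed convex set $K$, and costs that involve $P$ only through $P_T$. They bound the error of the PCPT value, and do not address the errors made in computing that value numerically.

\medskip\noindent
Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:approx} constructs the partition and derives the error bounds. Section~\ref{sec:lower} contains the lower bounds. Two technical proofs are given in the appendix.

\section{The problem}\label{sec:problem}

Let $W=(W_t)_{t\ge0}$ be a $q$-dimensional Brownian motion on its canonical space $(\Omega,\cF,\bP)$, with augmented filtration $(\cF_t)$. Fix $T>0$ and $x\in\bR^d$, and let
\[
dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad dZ_t=Z_t\big(b(t,X_t)\,dt+\lambda(t,X_t)\cdot dW_t\big),
\]
with $X_0=x$ and $Z_0=1$. The conditions on the coefficients are those of \cite{BNP}.

\begin{hyp}\label{h:coeffs}
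The functions $\mu,\sigma,b,\lambda$ are $L$-Lipschitz in space and $\frac12$-H\"older in time with constant $L$. Moreover $|\mu(t,y)|+|\sigma(t,y)|\le L(1+|y|)$ and $|b|+|\lambda|\le L$.
\end{hyp}

For a path $\mathrm x:[0,T]\to\bR^d$ and a probability measure $\pi$ on $[0,T]$, put
\[
\|\mathrm x\|_\pi=\Big(\int|\mathrm x_t|^2\,\pi(dt)\Big)^{1/2},\qquad \|\mathrm x\|_\infty=\sup_{t\le T}|\mathrm x_t|.
\]
European claims correspond to $\pi=\delta_T$, and Asian claims to the uniform measure.

\begin{hyp}\label{h:g}
The set $I$ is finite or countable, and $K\subset[0,1]^I$ is convex and closed for the product topology. The payoff $g:C([0,T];\bR^d)\times K\to\bR$ is convex and lower semicontinuous in its second variable. With $\|\cdot\|$ equal to either $\|\cdot\|_\pi$ or $\|\cdot\|_\infty$,
\[
|g(0,p)|\le L,\qquad |g(\mathrm x,p)-g(\mathrm x',p)|\le L\|\mathrm x-\mathrm x'\|\qquad\text{for all }\mathrm x,\mathrm x',p.
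\]
\end{hyp}

Fix $p\in K$. Let $\cA_p$ be the set of families $\alpha=(\alpha^i)_{i\in I}$ of square-integrable predictable $\bR^q$-valued processes for which the martingale $P^i=p^i+\int_0^\cdot\alpha^i_t\cdot dW_t$, $i\in I$, stays in $K$ on $[0,T]$.

Let $h=T/N\le1/e$, $t_k=kh$ and $M\in(0,\infty]$. The class $\cA^{M,h}_p$ of PCPT controls consists of the $\alpha\in\cA_p$ of the form
\[
\alpha^i_t=\sum_{k<N}a^i_k\,\1_{(t_k,\tau_k]}(t),\qquad |a^i_k|\le M,
\]
where $a^i_k$ is $\cF_{t_k}$-measurable and $\tau_k\in[t_k,t_{k+1}]$ is a stopping time, the same for all $i$. We compare
\[
v=\inf_{\alpha\in\cA_p}\E\big[Z_Tg(X,P_T)\big]\qquad\text{and}\qquad v^{M,h}=\inf_{\alpha\in\cA^{M,h}_p}\E\big[Z_Tg(X,P_T)\big].
\]
Clearly $v\le v^{M,h}$.

\begin{remark}
For $K=[0,1]$ and $g(\mathrm x,p)=p\,g_1(\mathrm x_T)$, these are the two values studied in \cite{BNP}, at time $0$. Martingales with values in the probability measures on a compact metric space are also covered: identify a measure with its integrals against a dense sequence of continuous $[0,1]$-valued functions.
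\end{remark}

We write $\ell=\log(1/h)$ and $\|\cdot\|_r$ for the norm of $L^r$. The conditional expectation $\E_k$ given $\cF_{t_k}$ is realised by integrating over the increments of $W$ after $t_k$. It thus applies to a random function at all points simultaneously. Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $d,q,T,L$ and on the exponents $r$ and $\kappa$ in use.

We shall need the following classical facts; see \cite[Sections 2.2 and 2.3]{Nualart}.

\begin{lem}\label{lem:classical}
Let Assumption~\ref{h:coeffs} hold, with $|x|\le1$ and $\mu,\sigma$ smooth in space. Let $J_{s,t}$ be the Jacobian of the flow from $s$ to $t$ along $X$. The Malliavin derivative of $X_t$ is $D_sX_t=J_{s,t}\,\sigma(s,X_s)\1_{\{s\le t\}}$. For $s\le s'\le t\le T$ and $r\ge1$, we have $J_{s,t}=J_{s',t}J_{s,s'}$ and
\begin{gather*}
\|X_t\|_r+\|J_{s,t}\|_r\le C,\\
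\|X_{s'}-X_s\|_r+\|J_{s,s'}-\mathrm{Id}\|_r+\|D_{s'}X_t-D_sX_t\|_r\le C\sqrt{s'-s}.
\end{gather*}
\end{lem}

\section{Approximation of the control problem}\label{sec:approx}

\subsection{PCPT partitions of unity}

Fix $\eps>0$. Throughout this section we use the stopping times
\[
\tau_k=\inf\{t\ge t_k:|W_t-W_{t_k}|=\eps/2\}\wedge t_{k+1},\qquad\text{and we set}\qquad \Delta_k=W_{\tau_k}-W_{t_k}.
\]
The vector $\Delta_k$ is centred and independent of $\cF_{t_k}$. Its covariance is a positive multiple of the identity. If $|\theta|\le1/\eps$, then $\frac12\le1+\theta\cdot\Delta_k\le\frac32$.

\begin{definition}
Let $\cM$ be the set of random variables
\[
U=U_0\prod_{k<N}(1+\theta_k\cdot\Delta_k),
\]
where $U_0\ge0$ is a constant, $\theta_k$ is $\cF_{t_k}$-measurable and $|\theta_k|\le1/\eps$. An \emph{$\eps$-partition} is a finite family $(U^m)$ of nonzero elements of $\cM$ such that $\sum_mU^m=1$ almost surely.
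\end{definition}

An $\eps$-partition defines a probability $\bQ$ on $\Omega\times\Omega$, with density
\[
\sum_m\frac{U^m(\omega)\,U^m(\bar\omega)}{\E[U^m]}
\]
with respect to $\bP\otimes\bP$. Both marginals of $\bQ$ equal $\bP$. A bar indicates that a random variable is evaluated at $\bar\omega$.

\begin{proposition}\label{prop:transfer}
Let Assumptions~\ref{h:coeffs} and~\ref{h:g} hold, and let $M\ge1/\eps$. For every $\eps$-partition and every $\alpha\in\cA_p$ with martingale $P$,
\[
v^{M,h}\le\E^{\bQ}\big[Z_T\,g(X,\bar P_T)\big].
\]
\end{proposition}

\begin{proof}
The barycentres $p_m=\E[U^mP_T]/\E[U^m]$ belong to $K$. For $t\in[t_k,t_{k+1}]$,
\[
U^m_t:=\E[U^m\,|\,\cF_t]=U^m_{t_k}\big(1+\theta^m_k\cdot(W_{t\wedge\tau_k}-W_{t_k})\big).
\]
These weights are nonnegative and have sum one. Hence $P^h_t=\sum_mU^m_tp_m$ stays in $K$, and $P^h_0=\E[P_T]=p$. Its control is of PCPT form, with $a^i_k=\sum_mU^m_{t_k}p^i_m\theta^m_k$, so that $|a^i_k|\le1/\eps$. Two applications of Jensen's inequality give
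\[
\E\big[Z_Tg(X,P^h_T)\big]\le\sum_m\E\big[U^mZ_Tg(X,p_m)\big]\le\E^{\bQ}\big[Z_Tg(X,\bar P_T)\big].\qedhere
\]
\end{proof}

We therefore look for a partition under which $(X,Z_T)$ and $(\bar X,\bar Z_T)$ are close. The next lemma removes the constraint $\sum_mU^m=1$ by means of a multiplier $G$.

\begin{lem}\label{lem:dual}
Let $F$ be an $\cF_T$-measurable vector in $\bR^n$ with moments of all orders. Let $\mathsf c:\bR^n\to\bR$ be $C^1$, with a gradient of at most linear growth. For a bounded $\cF_T$-measurable $G$, define
\begin{equation}\label{eq:phi}
\phi_N(s)=G+\mathsf c(s-F),\qquad \phi_k(s)=\min_{|\theta|\le1/\eps}\E_k\big[(1+\theta\cdot\Delta_k)\,\phi_{k+1}(s)\big],\qquad s\in\bR^n.
\end{equation}
Suppose that, for some $\gamma>0$, the deterministic function $\phi_0$ satisfies $\E[\phi_0(F)]\le\E[G]+\gamma$ for every such $G$. Then there are an $\eps$-partition $(U^m)$ and points $s_m$ in the support of the law of $F$ such that
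\[
\sum_m\E\big[U^m\mathsf c(s_m-F)\big]\le2\gamma.
\]
\end{lem}

\begin{proof}
By backward induction, $|\phi_0(s)-\phi_0(s')|\le C'(1+|s|+|s'|)|s-s'|$, where $C'$ may depend on $N$, $F$ and $\mathsf c$, but not on $G$. Approximate $F$ in $L^2$ by a variable with finitely many values $s_m$ in the support of its law. If the approximation is close enough, then $\min_m\phi_0(s_m)\le\E[G]+2\gamma$ for every $G$.

A variable $U$ belongs to $\cM$ if and only if $U=\E[U]+\sum_ka_k\cdot\Delta_k$ with $a_k$ $\cF_{t_k}$-measurable and $|a_k|\le\E_k[U]/\eps$. Here $a_k$ is a fixed multiple of $\E_k[U\Delta_k]$. Thus $\cM$ is a closed convex cone in $L^2$, and its elements satisfy $0\le U\le(3/2)^N\E[U]$. The set $\mathcal C$ of families $(U^m)$ in $\cM$ with $\sum_m\E[U^m]=1$ is therefore convex and weakly compact.

The function
\[
\mathcal L(U,G)=\sum_m\E\big[U^m(G+\mathsf c(s_m-F))\big]-\E[G]
\]
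is affine and continuous in each variable. By the minimax theorem \cite{Sion},
\[
\min_{\mathcal C}\sup_G\mathcal L=\sup_G\min_{\mathcal C}\mathcal L.
\]
For given $G$, put all the mass on an index that minimises $\phi_0(s_m)$, and use the minimisers in \eqref{eq:phi} as tilts. This shows that the right-hand side is at most $2\gamma$. A minimiser on the left must satisfy $\sum_mU^m=1$, since the supremum is infinite otherwise. We discard its zero elements.
\end{proof}

\subsection{A one-step expansion}

In this subsection the hypotheses of Lemma~\ref{lem:classical} are in force. The tilts must be bounded, whereas Wiener integrals are not. The following lemma, proved in Appendix~\ref{app:weight}, provides a substitute.

\begin{lem}\label{lem:weight}
Let $B$ be a real Brownian motion and let $\delta>0$. There is a bounded process $\rho\ge0$, predictable in the filtration of $B$, such that almost surely
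\[
\int_0^\infty\rho_s\,ds=1,\qquad\Big|\int_0^\infty\rho_s\,dB_s\Big|\le\delta^{-1/2},
\]
and $\|\rho_s\|_r\le C\delta^{-1}(1+s/\delta)^{-2}$ for all $s\ge0$ and $r\ge1$.
\end{lem}

Fix $k<N$. On an extension of $\Omega$, let $W'$ be obtained from $W$ by replacing its increments on $[t_k,t_{k+1}]$ with independent ones and keeping all the others. Let $X'$ be the diffusion driven by $W'$. For an $\cF_{t_{k+1}}$-measurable random function $f$ and a functional $S$ of $W'$, independence gives
\begin{equation}\label{eq:freeze}
\E[f(S)\,|\,W']=(\E_kf)(S).
\end{equation}

The displacement at date $t$ caused by period $k$ will be bounded by
\[
\beta_k(t)=\sqrt h\,\eps+\1_{\{t>t_k\}}\Big(\frac{h}{(\eps^2+t-t_k)^{1/2}}+\frac{\sqrt h\,\eps^2}{\eps^2+t-t_k}\Big).
\]
If $\sqrt{h\ell}\le\eps\le1$, comparison with integrals gives
\begin{equation}\label{eq:sumbeta}
\sum_{k<N}\beta_k(t)^2\le C(\eps^2+h\ell)\le C\eps^2,\qquad t\le T.
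\end{equation}

Let $F\in\bR^n$ be an affine function of $(X_{t_0},\dots,X_{t_N})$, and let $F'$ be the same function of $X'$. When $u$ is an $\bR^d$-valued process, we also write $u$ for the image of $(u_{t_0},\dots,u_{t_N})$ under the linear part of that function.

\begin{proposition}\label{prop:step}
For each $r\ge4$ there is $C_0\ge2$ such that the following holds whenever $C_0\sqrt{h\ell}\le\eps\le1$. There are a functional $\vartheta\in\bR^q$ of $W'$, a random variable $\cE>0$ and $\bR^d$-valued processes $u,w$, not necessarily adapted, with the two properties below.
\begin{enumerate}
\item We have $|\vartheta|\le1/\eps$, $\|\cE\|_r\le C$ and $\|u_t\|_r+\|w_t\|_r\le C\beta_k(t)$ for $t\le T$.
\item Let $\psi$ be an $\cF_{t_{k+1}}$-measurable random $C^1$ function on $\bR^n$. Suppose that $\nabla\psi$ has a deterministic Lipschitz constant, and that $\psi(0)$ and $\nabla\psi(0)$ have moments of all orders. Then, with $f=\psi-\E_k\psi$,
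\begin{equation}\label{eq:step}
\E[\psi(F)]=\E\big[(1+\vartheta\cdot\Delta_k)\psi(F')\big]+\E[\mathcal R],\qquad
\mathcal R=\nabla f(F')\cdot u+\cE\big(f(F'+w)-f(F')\big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi$ and $\xi'$ be the increments of $W$ and $W'$ over $[t_k,t_{k+1}]$, and put $z=\xi-\xi'$. Let $\cH$ be the $\sigma$-field generated by $W$ and $W'$ up to time $t_{k+1}$. The Brownian motion $B_s=W_{t_{k+1}+s}-W_{t_{k+1}}$ is independent of $\cH$ and drives both $X$ and $X'$ after $t_{k+1}$. For a real function $\chi\in L^2(\bR_+)$ with norm $|\chi|_2$, set
\[
B(\chi)=\int_0^\infty\chi\,dB\in\bR^q,\qquad \cE(\chi)=\exp\Big(z\cdot B(\chi)-\tfrac12|z|^2|\chi|_2^2\Big).
\]

The notation $O(\beta)$ stands for a random variable whose $L^{r'}$ norm is at most $C\beta$. Each such estimate holds for any prescribed $r'$ once $C_0$ is large enough, so we may use H\"older's inequality freely. Since $z$ is Gaussian with covariance $2h\,\mathrm{Id}$, we have for $|\chi|_2\le1/\eps$
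\begin{equation}\label{eq:expo}
\cE(\chi)^{\pm1}=O(1),\qquad\cE(\chi)-1=O(\sqrt h\,|\chi|_2),\qquad\cE(\chi)-1-z\cdot B(\chi)=O(h|\chi|_2^2).
\end{equation}
Also $\bP(\tau_k<t_{k+1})\le4q\exp(-\eps^2/(8qh))$, which gives $\xi-\Delta_k=O(h)$. We use the dyadic scales
\[
\delta=q\eps^2,\qquad\delta_j=2^j\delta,\qquad s_j=\delta_j-\delta,\qquad\chi_j=\delta_j^{-1}\1_{[s_j,s_{j+1})},\qquad j\ge0.
\]
The $\chi_j$ have disjoint supports and unit integral, and $|\chi_j|_2=\delta_j^{-1/2}$.

\smallskip
\emph{Step 1: compensating the increment.} Let $X^\flat$ be the diffusion driven by $W$ up to $t_{k+1}$, and by $B-z\int_0^\cdot\chi_0$ afterwards. Put $\cE=\cE(\chi_0)$ and $w=X^\flat-X'$. The Cameron--Martin theorem, applied conditionally on $\cH$, gives
\begin{equation}\label{eq:s1}
\E[f(F)]=\E[\cE f(F'+w)].
\end{equation}
Since $\cE^{-1}=O(1)$, it also shows that $X^\flat$ satisfies the moment and increment bounds of $X$.

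We have $w=0$ on $[0,t_k]$ and $w=O(\sqrt h)$ on $[t_k,t_{k+1}]$. Moreover $w_{t_{k+1}}=\sigma(t_k,X_{t_k})z+O(h)$. For $t\ge t_{k+1}$,
\begin{align*}
w_t={}&w_{t_{k+1}}-\int_{t_{k+1}}^t\sigma(s,X^\flat_s)z\,\chi_0(s-t_{k+1})\,ds\\
&+\int_{t_{k+1}}^t\big(\mu(s,X^\flat_s)-\mu(s,X'_s)\big)\,ds+\int_{t_{k+1}}^t\big(\sigma(s,X^\flat_s)-\sigma(s,X'_s)\big)\,dW_s.
\end{align*}
Gronwall's lemma gives $w_t=O(\sqrt h)$ for all $t\le T$. Suppose that $t_{k+1}+\delta\le T$. At that date the first two terms cancel up to $O(\sqrt{h\delta})$, because $\chi_0$ has unit integral. The last two terms are $O(\sqrt{h\delta})$ as well. Afterwards $\chi_0$ vanishes, so Gronwall's lemma gives $w_t=O(\sqrt{h\delta})$. As $\beta_k(t)\ge c\sqrt h$ on $(t_k,t_{k+1}+\delta]$, we conclude that $w_t=O(\beta_k(t))$.

\smallskip
\emph{Step 2: the nonlinear part of $\cE$.} For $t\le T$, let $\cD_s(t)$ be the Malliavin derivative of $X'_t$ with respect to $B$ at time $s$. It vanishes for $s>t-t_{k+1}$. Set
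\[
\Gamma_j(t)=\int_0^\infty\cD_s(t)\chi_j(s)\,ds,\qquad\chi_j^\nu=\nu\chi_j+(1-\nu)\chi_{j+1},\quad \nu\in[0,1].
\]
Conditionally on $\cH$, the variable $\partial_\nu\cE(\chi^\nu_j)$ is the Skorokhod integral of $\cE(\chi^\nu_j)(\chi_j-\chi_{j+1})z$. Likewise $\partial_\nu\,z\cdot B(\chi_j^\nu)$ is that of $(\chi_j-\chi_{j+1})z$. Integration by parts yields
\[
\frac{d}{d\nu}\,\E\Big[f(F')\big(\cE(\chi^\nu_j)-1-z\cdot B(\chi^\nu_j)\big)\Big]=\E\Big[\big(\cE(\chi^\nu_j)-1\big)\,\nabla f(F')\cdot(\Gamma_j-\Gamma_{j+1})z\Big].
\]
Integrate over $\nu$ and sum over $j$. The left-hand side telescopes, and the term at infinity vanishes by \eqref{eq:expo}. Hence
\begin{equation}\label{eq:s2}
\E\big[f(F')(\cE-1-z\cdot B(\chi_0))\big]=\E\big[\nabla f(F')\cdot u'\big],
\end{equation}
where
\begin{equation}\label{eq:uprime}
u'_t=\sum_{j\ge0}\big(\Gamma_j(t)-\Gamma_{j+1}(t)\big)z\int_0^1\big(\cE(\chi_j^\nu)-1\big)\,d\nu.
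\end{equation}
The $j$-th term is $O(h\delta_j^{-1/2})$, so the series converges. We have $u'_t=0$ for $t\le t_{k+1}$. For $t>t_{k+1}$, we show in Appendix~\ref{app:dyadic} that
\begin{equation}\label{eq:dyadic}
u'_t=O\Big(h\sqrt\ell+h(\delta+t-t_{k+1})^{-1/2}\Big).
\end{equation}
Since $h\sqrt\ell\le\sqrt h\,\eps$, this is $O(\beta_k(t))$.

\smallskip
\emph{Step 3: the linear part of $\cE$.} By \eqref{eq:freeze}, $\E[f(F')\,|\,W']=0$. Both $\xi'$ and $B$ are functionals of $W'$, so
\begin{equation}\label{eq:s3}
\E\big[f(F')(1+z\cdot B(\chi_0))\big]=\E\big[f(F')\,\xi\cdot B(\chi_0)\big].
\end{equation}
Apply Lemma~\ref{lem:weight} to each coordinate $B^i$, $1\le i\le q$, and put $\vartheta^i=\int\rho^i\,dB^i$. Then $|\vartheta|\le1/\eps$. Another integration by parts gives
\begin{equation}\label{eq:s4}
\E\big[f(F')(\xi\cdot B(\chi_0)-\vartheta\cdot\Delta_k)\big]=\E\big[\nabla f(F')\cdot u''\big],
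\end{equation}
where, writing $\cD^i$ for the $i$-th column of $\cD$,
\[
u''_t=\Gamma_0(t)(\xi-\Delta_k)+\sum_{i=1}^q\Delta^i_k\int_0^\infty\cD^i_s(t)\big(\chi_0(s)-\rho^i_s\big)\,ds.
\]
Again $u''_t=0$ for $t\le t_{k+1}$. Suppose that $a=t-t_{k+1}>0$. Since $\chi_0-\rho^i$ has zero integral, we may replace $\cD^i_s(t)$ by $\cD^i_s(t)-\cD^i_0(t)$. This difference is $O(\sqrt s+\1_{\{s>a\}})$ by Lemma~\ref{lem:classical}. Lemma~\ref{lem:weight} then gives
\[
u''_t=O\Big(h+\sqrt{h\delta}+\frac{\sqrt h\,\delta}{\delta+a}\Big)=O(\beta_k(t)).
\]

\smallskip
\emph{Step 4: conclusion.} Put $u=u'+u''$. Combining \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4}, we obtain
\[
\E[f(F)]=\E[\vartheta\cdot\Delta_k\,f(F')]+\E[\mathcal R].
\]
The vectors $F$ and $F'$ have the same law given $\cF_{t_k}$. Together with \eqref{eq:freeze}, this gives $\E[(\E_k\psi)(F)]=\E[\psi(F')]$. Moreover $\E[\vartheta\cdot\Delta_k\,(\E_k\psi)(F')]=0$, because $\Delta_k$ is centred and independent of $W'$. Identity \eqref{eq:step} follows.
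\end{proof}

\subsection{Localisation of the diffusion}

\begin{theorem}\label{thm:partition}
Let Assumption~\ref{h:coeffs} hold.
\begin{enumerate}[(i)]
\item There are constants $C_0,C$ such that, for every probability measure $\pi$ on $[0,T]$ and every $\eps\ge C_0\sqrt{h\ell}$, some $\eps$-partition $(U^m)$ and deterministic paths $\mathrm x_m$ satisfy
\[
\sum_m\E\big[U^m\|X-\mathrm x_m\|_\pi^2\big]\le C(1+|x|)^2\eps^2.
\]
\item For every $\kappa\in(0,1)$ there are constants $C_0,C$ such that, for every $\eps\ge C_0\sqrt{h\ell}$, some $\eps$-partition $(U^m)$ and deterministic paths $\mathrm x_m$ satisfy
\[
\sum_m\E\big[U^m\|X-\mathrm x_m\|_\infty\big]\le C(1+|x|)\,h^{-\kappa}\eps.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The process $X/(1+|x|)$ solves an equation whose coefficients obey the same bounds, so we may assume $|x|\le1$. Mollifying $\mu$ and $\sigma$ in space preserves these bounds up to a fixed factor, and changes $X$ by an arbitrarily small amount in $L^2(\Omega;C[0,T])$. Since $\sum_mU^m=1$, we may thus assume that $\mu$ and $\sigma$ are smooth in space. We may also assume $\eps\le1$, as otherwise the partition $U^1=1$ will do.

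Let $\tilde X$ be the step path equal to $X_{t_k}$ on $[t_k,t_{k+1})$ and to $X_T$ at $T$. Then $\E\|X-\tilde X\|_\pi^2\le Ch$ and $\E\|X-\tilde X\|_\infty\le Ch^{1/2-\kappa}$. It is therefore enough to localise the values of $X$ on the grid.

\medskip
\emph{Proof of (i).} Let $\pi_l=\pi([t_l,t_{l+1}))$ for $l<N$ and $\pi_N=\pi(\{T\})$. We use Lemma~\ref{lem:dual} with $F=(\sqrt{\pi_l}\,X_{t_l})_{l\le N}$ and $\mathsf c(y)=|y|^2$. Fix $G$ and define
\[
\psi_k(s)=\max_{y\in\bR^n}\big\{\phi_k(y)-2|y-s|^2\big\}.
\]
By \eqref{eq:phi} and induction, $\phi_k(y)-|y|^2$ is concave. The function being maximised is therefore strongly concave. It has a unique maximiser $y_k=y_k(s)$, and
\begin{equation}\label{eq:strong}
\phi_k(y)-2|y-s|^2\le\psi_k(s)-|y-y_k|^2\qquad\text{for all }y.
\end{equation}
Bound $\psi_k(s+s')$ from below by testing with $y=y_k(s)$, and from above by \eqref{eq:strong}. This gives
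\begin{equation}\label{eq:taylor2}
\nabla\psi_k(s)=4(y_k-s),\qquad\big|\psi_k(s+s')-\psi_k(s)-\nabla\psi_k(s)\cdot s'\big|\le2|s'|^2.
\end{equation}
In particular $\nabla\psi_k$ is $4$-Lipschitz. Also $\phi_k(y)-|y|^2$ is Lipschitz with constant $2(3/2)^N\E_k|F|$, so $\psi_k(0)$ and $\nabla\psi_k(0)$ have moments of all orders. Thus Proposition~\ref{prop:step} applies to $\psi_{k+1}$. Put $f=\psi_{k+1}-\E_k\psi_{k+1}$.

Inequality \eqref{eq:strong} at time $k+1$, with $y=y_k$, reads
\[
\psi_{k+1}(s)\ge\phi_{k+1}(y_k)-2|y_k-s|^2+\tfrac1{16}|\nabla\psi_{k+1}(s)-\nabla\psi_k(s)|^2.
\]
Multiply by $1+\theta\cdot\Delta_k\ge\frac12$ and apply $\E_k$. Since $y_k$ is $\cF_{t_k}$-measurable, \eqref{eq:phi} gives
\begin{equation}\label{eq:gain2}
\E_k\big[(1+\theta\cdot\Delta_k)\psi_{k+1}(s)\big]\ge\psi_k(s)+\tfrac1{32}\E_k|\nabla f(s)|^2,\qquad s\in\bR^n,\quad|\theta|\le1/\eps.
\end{equation}
Here we also used that the conditional mean minimises the conditional square deviation.

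By \eqref{eq:freeze}, we may use \eqref{eq:gain2} with $(s,\theta)=(F',\vartheta)$. By \eqref{eq:taylor2}, the remainder in \eqref{eq:step} satisfies
\[
\mathcal R\ge\nabla f(F')\cdot(u+\cE w)-4\cE|w|^2\ge-\tfrac1{32}|\nabla f(F')|^2-8|u+\cE w|^2-4\cE|w|^2.
\]
The two terms in $|\nabla f|^2$ cancel, and $\E[\psi_k(F')]=\E[\psi_k(F)]$. Proposition~\ref{prop:step} with $r=4$ therefore yields
\[
\E[\psi_{k+1}(F)]\ge\E[\psi_k(F)]-C\sum_l\pi_l\,\beta_k(t_l)^2.
\]
Sum over $k$ and use \eqref{eq:sumbeta}. Since $\psi_0\ge\phi_0$ and $\psi_N(F)=G$, we obtain $\E[\phi_0(F)]\le\E[G]+C\eps^2$. Lemma~\ref{lem:dual} gives (i).

\medskip
\emph{Proof of (ii).} Let $F\in\bR^n$, with $n=2d(N+1)$, list the coordinates of $X_{t_0},\dots,X_{t_N}$ and their opposites. If the coordinate $F_l$ belongs to date $t$, put $\beta_{k,l}=h^{-\kappa/2}\beta_k(t)$. Let
\[
\eta=40\max_l\Big(\sum_k\beta_{k,l}^2\Big)^{1/2},\qquad \mathsf c(y)=\eta\log\sum_le^{y_l/\eta}.
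\]
By \eqref{eq:sumbeta}, $\eta\le Ch^{-\kappa/2}\eps$. For $s$ in the support of the law of $F$, we have $\mathsf c(s-F)\ge\max_l|s_l-F_l|$. By Lemma~\ref{lem:dual}, it suffices to prove that
\begin{equation}\label{eq:goal}
\E[\phi_0(F)]\le\E[G]+C\eta\log n+Ch.
\end{equation}

\emph{A multiplicative sup-convolution.} For $a\in\bR^n_+\setminus\{0\}$, define $\Psi_k(s,a)$ by the recursion \eqref{eq:phi}, starting from
\[
\Psi_N(s,a)=G+\eta\log\sum_la_l\,e^{(s_l-F_l)/\eta}.
\]
Then $\phi_k(s)=\Psi_k(s,(1,\dots,1))$, and $\Psi_k$ is continuous and concave in $a$. With products of vectors taken coordinatewise,
\[
\Psi_k(s,\nu a)=\Psi_k(s,a)+\eta\log\nu\quad(\nu>0),\qquad\Psi_k(s+s',a)=\Psi_k(s,ae^{s'/\eta}).
\]
Let $\psi_k(s)$ be the maximum of $\Psi_k(s,\cdot)$ over the vectors of $\bR^n_+$ of Euclidean norm one. Let $a_k=a_k(s)$ be a maximiser. Then $\Psi_k(s,a)\le\psi_k(s)+\eta\log|a|$, with equality at $a_k$. Comparing the one-sided derivatives at $a_k$ along the segment $[a_k,a]$ and using concavity, we get
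\begin{equation}\label{eq:support}
\Psi_k(s,a)\le\psi_k(s)+\eta(a_k\cdot a-1),\qquad a\in\bR^n_+\setminus\{0\}.
\end{equation}
When $|a|=1$, the last term equals $-\frac\eta2|a-a_k|^2$. Hence $a_k$ is unique. Arguing as for \eqref{eq:gain2}, we find
\begin{equation}\label{eq:gaininf}
\E_k\big[(1+\theta\cdot\Delta_k)\psi_{k+1}(s)\big]\ge\psi_k(s)+\tfrac\eta4\,\E_k|a_{k+1}-a_k|^2,\qquad|\theta|\le1/\eps.
\end{equation}

Testing with a multiple of $a_ke^{-s'/\eta}$ on one side and using \eqref{eq:support} on the other, we obtain
\[
-\eta\log|a_ke^{-s'/\eta}|\le\psi_k(s+s')-\psi_k(s)\le\eta\big(|a_ke^{s'/\eta}|-1\big).
\]
Now $\log y\le y-1\le(y^2-1)/2$ for $y>0$, and $|e^y-1-y|\le y^2$ for $|y|\le1$. It follows that
\begin{equation}\label{eq:taylorinf}
\Big|\psi_k(s+s')-\psi_k(s)-\sum_la_{k,l}^2s'_l\Big|\le\frac2\eta\sum_la_{k,l}^2(s'_l)^2\qquad\text{if }\max_l|s'_l|\le\eta/2.
\end{equation}
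Thus $\partial_l\psi_k=a_{k,l}^2$, and $\nabla\psi_k$ is $4/\eta$-Lipschitz. Since $\sum_la_{k,l}^2=1$, the function $\psi_k$ is nondecreasing in each coordinate and $1$-Lipschitz for the maximum norm.

\emph{The remainder.} Define deterministic shifts by $\Lambda_0=0$ and
\[
\Lambda_{k+1,l}-\Lambda_{k,l}=272\,\beta_{k,l}^2/\eta.
\]
The choice of $\eta$ ensures that $\beta_{k,l}\le\eta/40$ and $\Lambda_{N,l}\le\eta/4$. Apply Proposition~\ref{prop:step}, with $r=10/\kappa$, to $\psi_{k+1}$ and the vector $F+\Lambda_{k+1}$. In the rest of this step, $f$, $a_k$ and $a_{k+1}$ are evaluated at $S=F'+\Lambda_{k+1}$.

Let $A$ be the event that $|u_l|$, $|w_l|$ and $\cE|w_l|$ are at most $\beta_{k,l}$ for every $l$. Markov's inequality gives $\bP(A^c)\le Cnh^{\kappa r/4}\le Ch^{3/2}$. On the other hand,
\[
|\mathcal R|\le2\max_l|u_l|+2\cE\max_l|w_l|.
\]
Since $\beta_k\le C\sqrt h$, this gives $\|\mathcal R\|_4\le Cn^{1/4}\sqrt h\le Ch^{1/4}$. To make the contribution of $A^c$ negligible we enlarge $r$ to $20/\kappa$. Then $\bP(A^c)\le Ch^4$, and so $\E[|\mathcal R|\1_{A^c}]\le Ch^2$.

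On $A$, \eqref{eq:taylorinf} gives
\[
|\mathcal R|\le2\sum_l\beta_{k,l}|\partial_lf|+\frac2\eta\sum_l\beta_{k,l}^2\big(a_{k+1,l}^2+\E_k[a_{k+1,l}^2]\big).
\]
Put $\hat a=a_{k+1}-a_k$. Then $a_{k+1,l}^2\le2a_{k,l}^2+2\hat a_l^2$ and
\[
\E_k|\partial_lf|\le2\,\E_k|a_{k+1,l}^2-a_{k,l}^2|\le\E_k\big[4a_{k,l}|\hat a_l|+2\hat a_l^2\big].
\]
By \eqref{eq:freeze}, Young's inequality and $\beta_{k,l}\le\eta/40$,
\begin{align*}
\E[|\mathcal R|\1_A]&\le\E\sum_l\Big(8\beta_{k,l}a_{k,l}|\hat a_l|+4\beta_{k,l}\hat a_l^2+\frac8\eta\beta_{k,l}^2(a_{k,l}^2+\hat a_l^2)\Big)\\
&\le\frac\eta4\,\E|\hat a|^2+\frac{136}\eta\,\E\sum_l\beta_{k,l}^2a_{k,l}^2.
\end{align*}
The first term is absorbed by \eqref{eq:gaininf}. The second is absorbed by the shift, because \eqref{eq:taylorinf} with $s'=\Lambda_k-\Lambda_{k+1}$ gives
\[
\psi_k(F'+\Lambda_k)\le\psi_k(S)-\frac{136}\eta\sum_l\beta_{k,l}^2a_{k,l}^2.
\]
We have shown that
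\[
\E[\psi_{k+1}(F+\Lambda_{k+1})]\ge\E[\psi_k(F+\Lambda_k)]-Ch^2.
\]
Finally, $\psi_0\ge\phi_0-\frac\eta2\log n$ and $\psi_N(F+\Lambda_N)\le G+\frac\eta4+\frac\eta2\log n$. Summing over $k$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Error bounds}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{h:coeffs} and~\ref{h:g} hold. Let $p\in K$, $M\in(0,\infty]$ and $h=T/N\le1/e$.
\begin{enumerate}[(i)]
\item If the norm in Assumption~\ref{h:g} is $\|\cdot\|_\pi$, then
\[
0\le v^{M,h}-v\le C(1+|x|)^2\Big(\frac1M+\sqrt{h\log(1/h)}\Big).
\]
\item If it is $\|\cdot\|_\infty$, then for every $\kappa\in(0,1)$
\[
0\le v^{M,h}-v\le C(1+|x|)^2\,h^{-\kappa}\Big(\frac1M+\sqrt h\Big).
\]
\end{enumerate}
The constant $C$ depends only on $d,q,T,L$ and, in (ii), on $\kappa$.
\end{theorem}

\begin{proof}
Since $\lambda$ is bounded, $(X,\log Z)$ solves an equation whose coefficients satisfy the conditions imposed on $\mu$ and $\sigma$ in Assumption~\ref{h:coeffs}. We apply Theorem~\ref{thm:partition} to this process, with
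\[
\eps=\max\big(M^{-1},C_0\sqrt{h\ell}\big).
\]
In case (i) we use the measure $(\pi+\delta_T)/2$, and in case (ii) the exponent $\kappa/3$. Put
\[
R=\|X-\bar X\|+|\log Z_T-\log\bar Z_T|,\qquad\Theta=L(1+\|\bar X\|)(Z_T+\bar Z_T).
\]
For any $\alpha\in\cA_p$, Assumption~\ref{h:g} gives
\[
\big|Z_Tg(X,\bar P_T)-\bar Z_Tg(\bar X,\bar P_T)\big|\le\Theta R.
\]
The $\bQ$-expectation of $\bar Z_Tg(\bar X,\bar P_T)$ is the cost of $\alpha$. Hence Proposition~\ref{prop:transfer} yields $v^{M,h}-v\le\E^{\bQ}[\Theta R]$. As both marginals of $\bQ$ equal $\bP$, the $L^r(\bQ)$ norms of $\Theta$ and $R$ are at most $C(1+|x|)$ for every $r$.

In the $m$-th term of the density of $\bQ$, apply the triangle inequality through $\mathrm x_m$. In case (i) this gives $\E^{\bQ}[R^2]\le C(1+|x|)^2\eps^2$, and we conclude by the Cauchy--Schwarz inequality.

In case (ii) it gives $\E^{\bQ}[R]\le C(1+|x|)h^{-\kappa/3}\eps$. With $\Theta_0=(1+|x|)h^{-\kappa/3}$ and $r=3/\kappa$,
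\[
\E^{\bQ}[\Theta R]\le\Theta_0\,\E^{\bQ}[R]+\Theta_0^{-r}\,\E^{\bQ}[\Theta^{r+1}R]\le C(1+|x|)^2\big(h^{-2\kappa/3}\eps+h\big).
\]
It remains to note that $\sqrt\ell\le Ch^{-\kappa/3}$.
\end{proof}

\begin{remark}[State-dependent control bound]
The martingale built in Proposition~\ref{prop:transfer} satisfies $P^h_{t_k}+(a^i_k\cdot y)_{i\in I}\in K$ whenever $|y|\le\eps$. Indeed $\sum_mU^m_{t_k}\theta^m_k=0$, so the weights $U^m_{t_k}(1+\theta^m_k\cdot y)$ are nonnegative with sum one. For $K=[0,1]$ this reads
\[
|a_k|\le\eps^{-1}\min(P^h_{t_k},1-P^h_{t_k}).
\]
This is the form of the adaptive bound used in the numerical experiments of \cite{BNP}, with safety parameter $\sqrt h/\eps$. Theorem~\ref{thm:main} therefore remains true when this bound is imposed on the PCPT controls.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $d=q=T=1$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The stopping times in the PCPT controls are again arbitrary.

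\subsection{Hedging a digital option}

\begin{lem}\label{lem:digital}
For every $y_0>0$ there are $c,h_0>0$ with the following property. If $|y|\le y_0$, $h\le h_0$ and $M\in[1,\infty]$, then every $[0,1]$-valued martingale $P$ with a PCPT control bounded by $M$ satisfies
\[
\E\big|P_1-\1_{\{W_1\ge y\}}\big|\ge c\big(M^{-1}+\sqrt{h\ell}\big).
\]
\end{lem}

\begin{proof}
Write $\mathsf e=\1_{\{W_1\ge y\}}-P_1$. Constants in this proof may depend on $y_0$.

\emph{Step 1: the control bound.} Suppose $M<\infty$. Let $\sqrt s=\Phi(-1)/(2M)$, $A=\{|W_{1-s}-y|\le\sqrt s\}$ and $\zeta=\1_A\operatorname{sgn}(W_1-W_{1-s})$. Then
\[
\E[\zeta\1_{\{W_1\ge y\}}]\ge\Phi(-1)\bP(A),\qquad|\E[\zeta P_1]|=|\E[\zeta(P_1-P_{1-s})]|\le M\sqrt s\,\bP(A).
\]
Hence $\E|\mathsf e|\ge c\,\bP(A)\ge c/M$.

\emph{Step 2: test variables.} Equip $\Omega\times(t_k,t_{k+1}]$ with the probability $\bP\otimes dt/h$, and let $\chi_t=(W_t-W_{t_k})/\sqrt h$. Let $\tilde\chi$ be the conditional expectation of $\chi$ given $\cF_{t_k}$ and the set $\{t\le\tau_k\}$. This process is predictable. Put
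\[
\zeta_k=h^{-1/2}\int_{t_k}^{t_{k+1}}(\chi_t-\tilde\chi_t)\,dW_t,\qquad\xi_k=W_{t_{k+1}}-W_{t_k}.
\]
The Burkholder and Jensen inequalities give $\E_k|\zeta_k|^6\le C$. By It\^o's isometry, $\zeta_k$ is conditionally orthogonal to $1$, to $W_{\tau_k}-W_{t_k}$ and to $\xi_k$. In particular $\E_k[\zeta_kP_1]=0$. Moreover
\[
\E_k[\zeta_k\xi_k^2]=2\,\E_k\int_{t_k}^{t_{k+1}}(\chi_t-\tilde\chi_t)^2\,dt\ge ch.
\]
The last inequality holds because, given $\cF_{t_k}$, the variable $\chi$ has a fixed atomless law while $\tilde\chi$ takes at most two values.

Let $s_k=1-t_{k+1}$, and let $n$ be the number of indices $k\ge0$ with $s_k\ge\sqrt h$. For $k<n$, set
\[
\gamma_k=\sqrt{h/s_k},\qquad A_k=\{\sqrt{s_k}\le y-W_{t_k}\le2\sqrt{s_k}\}.
\]
Then $\gamma_k\le h^{1/4}$, $\sum_k\gamma_k^2\le C\ell$ and $\sum_k\gamma_k^3\le C$. Expand $\Phi((W_{t_k}+\xi_k-y)/\sqrt{s_k})$ to second order in $\xi_k$. Since $\Phi''\ge c$ on $[-2,-1]$, we get for small $h$
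\begin{equation}\label{eq:corr}
\E_k[\zeta_k\mathsf e]\ge c\gamma_k^2-C\gamma_k^3\ge c\gamma_k^2\qquad\text{on }A_k.
\end{equation}

\emph{Step 3: a stopped test martingale.} For a constant $R$ to be chosen, let
\[
S_j=\sum_{k<j}\gamma_k\1_{A_k}\zeta_k,\qquad\nu=\min\{j:|S_j|\ge R\sqrt\ell\}\wedge n.
\]
The process $Q_t=(1-t)^{-1/2}\varphi((W_t-y)/\sqrt{1-t})$ is a positive martingale on $[0,1)$. Let $\tilde\bP$ have density $Q_{t_n}/Q_0$. On $A_k$ we have $Q_{t_k}\ge c/\sqrt{s_k}$ and $Q_{t_{k+1}}\le1/\sqrt{s_k}$. Taylor's formula and the orthogonality of $\zeta_k$ to $1$ and $\xi_k$ give $|\E_k[\zeta_kQ_{t_{k+1}}]|\le Chs_k^{-3/2}$. Therefore
\[
|\tilde\E_k\zeta_k|\le C\gamma_k^2,\qquad\tilde\E_k\zeta_k^2\le C\qquad\text{on }A_k.
\]
Under $\tilde\bP$, the process $S$ thus has a bounded drift and a martingale part of variance at most $C\ell$. Doob's inequality gives $\tilde\bP(\nu<n)\le C/R^2$. Consequently, for $k<n$,
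\[
\bP(A_k\cap\{\nu\le k\})\le C\sqrt{s_k}\,\E[Q_{t_k}\1_{\{\nu\le k\}}]\le C\sqrt{s_k}/R^2.
\]
If $t_k\ge\frac12$, then $\bP(A_k)\ge c\sqrt{s_k}$. We can therefore fix $R$ so large that $\bP(A_k\cap\{\nu>k\})\ge c\sqrt{s_k}$ for these $k$. By \eqref{eq:corr},
\[
\E[S_\nu\mathsf e]\ge c\sum_{k<n,\ t_k\ge1/2}\gamma_k^3\sqrt{s_k}=c\sqrt h\sum_{k<n,\ t_k\ge1/2}\frac h{s_k}\ge c\sqrt h\,\ell.
\]
On the other hand $|\mathsf e|\le1$ and $|S_\nu|\le R\sqrt\ell+1+\sum_k(\gamma_k\zeta_k)^6$. Hence
\[
\E[S_\nu\mathsf e]\le(R\sqrt\ell+1)\,\E|\mathsf e|+Ch\ell.
\]
For small $h$, these two bounds give $\E|\mathsf e|\ge c\sqrt{h\ell}$.
\end{proof}

\subsection{Optimality of the rate}

Take $X=W$ and $Z=1$. Let $I$ be the set of rational numbers in $[0,1]$, and let $K$ be the set of nonincreasing functions from $I$ to $[0,1]$. We extend each element of $K$ to irrational points by its left limits. Define
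\begin{equation}\label{eq:example}
g(\mathrm x,p)=\int_0^1p^y\,\1_{\{\mathrm x_1<y\}}\,dy,\qquad\text{with initial value }p^y=\bP(W_1\ge y).
\end{equation}
The payoff is affine and continuous in $p$, and $1$-Lipschitz in $\mathrm x_1$. So Assumption~\ref{h:g} holds with $\pi=\delta_1$. This is the version of \eqref{eq:intro} in which, for each $y\in I$, the put spread with strikes $0$ and $y$ must be covered with probability $p^y$.

\begin{theorem}\label{thm:lower}
For the problem \eqref{eq:example}, there are $c,C,h_0>0$ such that, for all $h=1/N\le h_0$ and $M\in[1,\infty]$,
\[
c\Big(\frac1M+\sqrt{h\log(1/h)}\Big)\le v^{M,h}-v\le C\Big(\frac1M+\sqrt{h\log(1/h)}\Big).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(i). The terminal value $P^y_1=\1_{\{W_1\ge y\}}$ is admissible and has zero cost, so $v=0$.

Let $\alpha\in\cA^{M,h}_p$ and $y\in I$. The variables $P^y_1$ and $\1_{\{W_1\ge y\}}$ have the same mean. Lemma~\ref{lem:digital} therefore gives
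\[
\E\big[P^y_1\1_{\{W_1<y\}}\big]=\tfrac12\,\E\big|P^y_1-\1_{\{W_1\ge y\}}\big|\ge c\big(M^{-1}+\sqrt{h\ell}\big).
\]
By dominated convergence, the lower bound extends to irrational $y$. We integrate it over $[0,1]$.
\end{proof}

\begin{remark}[Finitely many constraints]
Keep only the strikes $i/n$, $1\le i\le n$, and replace $p^y$ in the payoff by $p^{i/n}$ on $((i-1)/n,i/n]$. Then $v=0$, and the same proof gives
\[
v^{M,h}\ge c\big(M^{-1}+\sqrt{h\ell}\big)-1/n.
\]
Taking $n\ge h^{-1/2}$ shows that Theorem~\ref{thm:main}(i) is also optimal among bounds that hold uniformly over finite families of constraints. We do not claim that the logarithm is needed when the number of constraints is fixed.
\end{remark}

\appendix
\section{Proofs of technical lemmas}

\subsection{Proof of Lemma \ref{lem:weight}}\label{app:weight}

By Brownian scaling we may take $\delta=1$. Let $a(y)=((1-y^2)^+)^2$, and let $Y$ solve $dY=a(Y)\,dB$ with $Y_0=0$. Since $a$ is Lipschitz and vanishes at $\pm1$, the process $Y$ stays in $(-1,1)$. Put
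\[
\varsigma=\inf\Big\{s:\int_0^sa(Y_{s'})\,ds'=1\Big\},\qquad\rho_s=a(Y_s)\1_{\{s\le\varsigma\}}.
\]
For $m\ge1$, the function $H=a^{-m}$ satisfies $\frac12a^2H''\le C_m\,aH$ on $(-1,1)$. Hence
\[
H(Y_s)\exp\Big(-C_m\int_0^sa(Y_{s'})\,ds'\Big)
\]
is a nonnegative supermartingale starting from $1$. If $\varsigma\ge s$, then $a(Y_{s'})\le1/s$ for some $s'\le s$. At that time the supermartingale is at least $e^{-C_m}s^m$. The maximal inequality gives $\bP(\varsigma\ge s)\le e^{C_m}s^{-m}$.

Thus $\varsigma$ is finite, $\int\rho\,ds=1$ and $|\int\rho\,dB|=|Y_\varsigma|\le1$. Finally $\|\rho_s\|_r\le\bP(\varsigma\ge s)^{1/r}$, and we take $m=2r$.\qed

\subsection{Proof of the estimate (\ref{eq:dyadic})}\label{app:dyadic}

We keep the notation of the proof of Proposition~\ref{prop:step}. Fix $t$ with $a=t-t_{k+1}>0$, and let $J$ denote the Jacobian along $X'$. Let $j_*$ be the number of indices $j\ge0$ with $s_{j+2}\le a$. Then $j_*\le C\ell$ and $\delta_{j_*}\ge(\delta+a)/4$.

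The $j$-th term of \eqref{eq:uprime} is $O(h\delta_j^{-1/2})$. The terms with $j\ge j_*$ therefore contribute $O(h(\delta+a)^{-1/2})$. We may assume $j_*\ge1$. It remains to show that the terms with $j<j_*$ contribute $O(h\sqrt{j_*})$, which requires a cancellation between scales.

Let $\mu_*$ and $\sigma_*$ be the coefficients evaluated at $(t_{k+1},X'_{t_{k+1}})$. For $s\le a$, put
\[
Y_s=X'_{t_{k+1}+s}-X'_{t_{k+1}}-\mu_*s-\sigma_*B_s.
\]
The martingale part of $Y_s$ is $O(s)$, and its finite variation part is $O(s^{3/2})$. For $j<j_*$, let
\[
A_j=\int_0^\infty\cD_s(t_{k+1}+s_{j+2})\,(\chi_j-\chi_{j+1})(s)\,ds.
\]
The function $\chi_j-\chi_{j+1}$ has zero integral and is supported in $[s_j,s_{j+2}]$. Hence $A_j=O(\sqrt{\delta_j})$ by Lemma~\ref{lem:classical}. For the same reason, $A_jz$ is the derivative of $Y_{s_{j+2}}$ in the Cameron--Martin direction $(\chi_j-\chi_{j+1})z$. By the flow property,
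\[
\Gamma_j(t)-\Gamma_{j+1}(t)=J_{t_{k+1}+s_{j+2},\,t}\,A_j=J_{t_{k+1},\,t}\,A_j+O(\delta_j).
\]
In view of \eqref{eq:expo}, the $j$-th term of \eqref{eq:uprime} equals
\[
\tfrac12J_{t_{k+1},\,t}\,T_j+O\big(h\sqrt{\delta_j}+h^{3/2}\delta_j^{-1/2}\big),\qquad T_j=\big(z\cdot B(\chi_j+\chi_{j+1})\big)A_jz.
\]
The remainders sum to $O(h)$, and $T_j=O(h)$. It suffices to prove that $\sum_{j<j_*}T_j=O(h\sqrt{j_*})$.

Let $\cH_j=\cH\vee\sigma(B_s:s\le s_j)$, and put
\[
H_j=\big(z\cdot B(\chi_j)\big)^2-|z|^2/\delta_j=O(h/\delta_j).
\]
The Skorokhod integral of $\big(z\cdot B(\chi_j+\chi_{j+1})\big)(\chi_j-\chi_{j+1})z$ is $H_j-H_{j+1}$. Integration by parts, conditionally on $\cH_j$, therefore shows that
\[
R_j=T_j-Y_{s_{j+2}}(H_j-H_{j+1})
\]
satisfies $\E[R_j\,|\,\cH_j]=0$. Moreover $R_j$ is $\cH_{j+2}$-measurable and is $O(h)$. The $R_j$ with even index thus form a martingale difference sequence, and so do those with odd index. Burkholder's inequality gives $\sum_{j<j_*}R_j=O(h\sqrt{j_*})$.

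Finally, summation by parts gives
\[
\sum_{j<j_*}Y_{s_{j+2}}(H_j-H_{j+1})=Y_{s_2}H_0-Y_{s_{j_*+1}}H_{j_*}+\sum_{j=1}^{j_*-1}(Y_{s_{j+2}}-Y_{s_{j+1}})H_j.
\]
The two boundary terms are $O(h)$. Since $H_j$ is $\cH_{j+1}$-measurable, the martingale part of $Y$ contributes martingale differences of size $O(h)$ to the last sum. Their total is $O(h\sqrt{j_*})$. The finite variation part contributes $\sum_{j<j_*}O(h\sqrt{\delta_j})=O(h)$. This proves \eqref{eq:dyadic}.\qed

\end{document}
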